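\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\K}{\ensuremath{\mathcal K}}
\newcommand{\KFF}{\ensuremath{\mathcal K45}}
\newcommand{\SF}{\ensuremath{\mathcal S5}}
\newcommand{\E}{\mathsf E}
\newcommand{\X}{\mathsf X}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\rd}{\blacklozenge}

\title{The size of action formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The action formulae of French, Hales and Tay represent action models up to any given modal depth $n$, by a construction of size exponential in $n$. This paper determines how far that size can be improved, given at least two agents and infinitely many atoms. In \K{} and \KFF{} exponential size is unavoidable. There is a fixed action model with 18 points such that every action formula with the same effects up to depth $n$ has at least $2^{n-2}$ learning operators, however it uses tests and sequential composition. In \SF{} every action model has such a formula of size $O(n)$, and linear size is sometimes necessary. If the formula must be $n$-bisimilar to the action model, then the worst case is exponential in all three settings.
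\end{abstract}

\section{Introduction}

An informative event can be described by an action model~\cite{bms}, which lists the things that might have happened and says which of them each agent considers possible. It can also be described by a program. French, Hales and Tay~\cite{fht} gave a language of such programs, called action formulae, built from tests, choice, sequential composition and a learning operator $L_B$. Their correspondence results say that in each of \K{}, \KFF{} and \SF{} an action formula can imitate a given action model up to a given modal depth $n$. The formula is obtained by unravelling the action model, so its size is exponential in $n$. Sequential composition can sometimes do much better.

\begin{example}
Agent $a$ opens a letter that tells her whether $p$ holds, while the other agents watch her do so. The action model has two points, and its unravelling has exponentially many branches. In \K{} let $\gamma_0={?\top}$ and
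\[
\gamma_{n+1}=\big((?p\otimes L_a?p)\sqcup(?\neg p\otimes L_a?\neg p)\big)\otimes L_A\gamma_n ,
\]
where $A$ is the set of all agents. First $a$ learns whether $p$ holds, and then everybody learns that $\gamma_n$ has occurred. The formula $\gamma_n$ has the effects of the letter up to depth $n$, and it has only $3n$ learning operators.
\end{example}

We ask whether such savings are always available. There are two ways to make the question precise. We may require the formula to be \emph{$n$-bisimilar} to the action model, as in the correspondence propositions of~\cite{fht}. Or we may require only that it be \emph{$n$-equivalent}, meaning that the two have the same consequences of modal depth at most $n$. The second requirement is all that the corollaries in~\cite{fht} use. For at least two agents and infinitely many atoms we obtain the following worst-case sizes for a fixed action model.
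\begin{center}
\begin{tabular}{l|cc}
 & $n$-equivalent & $n$-bisimilar\\ \hline
\K{}, \KFF{} & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
\SF{} & $\Theta(n)$ & $2^{\Theta(n)}$
\end{tabular}
\end{center}
Each upper bound holds for every \SF{} action model. Each lower bound is witnessed by an \SF{} action model with propositional preconditions and at most 18 points. The exponential lower bounds count only learning operators, so tests of any size are free.

The main results are in the first column, and both turn on whether one step of a program can leave a mark in the Kripke model for later steps to read. In \K{} and \KFF{} we construct an action for which no step can afford to leave a mark, so that different branches of the action cannot share any useful subformula. In \SF{} marks can be placed beyond depth $n$, where tests can read them but they do not affect the result.

Section~\ref{prelim} fixes definitions, and Section~\ref{ops} develops the algebra of tree operations behind the main lower bound. Sections~\ref{equiv} and~\ref{bisim} treat the two columns of the table, and Section~\ref{related} discusses related work.

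\section{Technical Preliminaries}\label{prelim}

We follow~\cite{bms,fht}. The set of atoms is countably infinite. The set $A$ of agents is fixed and finite, and contains distinct agents $a$ and $b$. Implied constants may depend on $|A|$. A \emph{modal formula} is built from atoms using $\neg$, $\land$ and $\Box_c$ for $c\in A$. Its modal depth is written $d(\phi)$.

\begin{definition}[Models and execution]
A \emph{Kripke model} has a set of states, a relation $R_c$ for each agent, and a valuation. An \emph{action model} has a finite set of points, a relation $R_c$ for each agent, and a modal formula $\pre(s)$ for each point $s$. We write $sR_c$ for the set of $c$-successors of $s$. In \K{} the relations are arbitrary, in \KFF{} they are transitive and Euclidean, and in \SF{} they are equivalence relations.

The model $M\otimes\E$ consists of the pairs $(w,s)$ with $M_w\models\pre(s)$. Pairs are related componentwise, and $(w,s)$ has the valuation of $w$. If $T$ is a set of designated points, the \emph{outcomes} of $\E_T$ at $M_w$ are the states $(w,s)$ of $M\otimes\E$ with $s\in T$. The formula $[\E_T]\phi$ says that all outcomes satisfy $\phi$, and $\langle\E_T\rangle$ is the dual operator.
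\end{definition}

Execution respects bisimilarity. By the reduction axioms of~\cite{bms}, if the preconditions of $\E$ have depth at most $d$, then $[\E_T]\phi$ is equivalent to a modal formula of depth at most $d+d(\phi)$ over the same atoms.

\begin{definition}[Action formulae]
Action formulae are given by
\[
\alpha::={?\phi}\mid\alpha\sqcup\alpha\mid\alpha\otimes\alpha\mid L_B(\alpha,\alpha),
\]
where $\emptyset\ne B\subseteq A$, and $\phi$ is a modal formula that may also contain operators $[\alpha]$. The \emph{size} $|\alpha|$ is the number of symbols in $\alpha$. We write $\ell(\alpha)$ for the number of learning operators outside tests.
\end{definition}

We write $L_B\alpha$ for $L_B(\alpha,?\bot)$. In~\cite{fht} this notation stands for $L_B(\alpha,\alpha)$, which would double the size. The operator $[\alpha]$ means $[\tau(\alpha)]$, for the following translation.

\begin{definition}[Translation]
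In every setting $\tau(\alpha\sqcup\beta)$ is the disjoint union of $\tau(\alpha)$ and $\tau(\beta)$. The model $\tau(\alpha\otimes\beta)$ is their product, with $\pre(s,t)=\langle\tau(\alpha)_s\rangle\pre(t)$ and with pairs of designated points designated. Executing it amounts to executing $\alpha$ and then $\beta$.

The model $\tau(?\phi)$ has a designated point $\mathsf{test}$ with precondition $\phi$ and a point $\mathsf{skip}$ with precondition $\top$. In \K{} and \KFF{} the only successor of either point, for every agent, is $\mathsf{skip}$. In \SF{} all relations are universal.

The model $\tau(L_B(\alpha,\beta))$ extends $\X_T=\tau(\alpha\sqcup\beta)$ as follows.
\begin{itemize}
\item In \K{} we add points $\mathsf{test}$ and $\mathsf{skip}$ with precondition $\top$, and designate only $\mathsf{test}$. For every agent the only successor of $\mathsf{skip}$ is itself. The set of $c$-successors of $\mathsf{test}$ is $T$ if $c\in B$, and $\{\mathsf{skip}\}$ otherwise.
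\item In \KFF{} we also add a \emph{proxy} $\bar t$ with precondition $\pre(t)$ for each $t\in T$. For $c\in B$, the $c$-successors of $\mathsf{test}$ and of each proxy are exactly the proxies. For $c\notin B$, the point $\mathsf{test}$ sees only $\mathsf{skip}$, and $\bar tR_c=tR_c$.
\item In \SF{} we add only the proxies. For $c\in B$ they form a new $c$-class. For $c\notin B$ each $\bar t$ joins the $c$-class of $t$. We designate the proxies of the designated points of $\tau(\alpha)$.
\end{itemize}
\end{definition}

In the last clause we have closed the relation displayed in~\cite{fht} under transitivity, which is needed to obtain an \SF{} model. In every setting the outcome of a successful test is bisimilar to the initial state.

\begin{definition}[$n$-bisimilarity and $n$-equivalence]
The \emph{$n$-bisimilarity} of states is defined as usual by \textbf{atoms} and $n$ rounds of \textbf{forth} and \textbf{back}. For action points, \textbf{atoms} asks for equivalent preconditions. Fix one of the three settings. We call $\alpha$ \emph{$n$-bisimilar} to $\E_s$ if every designated point of $\tau(\alpha)$ is. We call $\alpha$ \emph{$n$-equivalent} to $\E_s$ if $[\alpha]\phi\leftrightarrow[\E_s]\phi$ is valid for every modal formula $\phi$ with $d(\phi)\le n$.
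\end{definition}

Action points that are $n$-bisimilar have $n$-bisimilar outcomes, so $n$-bisimilarity implies $n$-equivalence.

\section{Operations}\label{ops}

Fix $n\ge2$, a finite set $Q$ of atoms, and an atom $r\in Q$. Later $Q$ will contain all the atoms that a given action formula can test. The other atoms serve as tags, which an action carries along but cannot see.

\begin{definition}[Trees and types]
There are no trees of level $n+1$. For $0\le j\le n$, a \emph{tree of level $j$} is a pair $u=(V,C)$. Here $V$ is a finite set of atoms that contains $r$ if and only if $j$ is odd, and $C$ is a finite set of trees of level $j+1$. A finite set of trees of one level is a \emph{forest}. We put $\|u\|=1+\sum_{z\in C}\|z\|$.

The \emph{type} of $u$ is the tree $\hat u=(V\cap Q,\hat C)$, where $\hat C=\{\hat z\mid z\in C\}$. The finite set of all types of level $j$ is $X_j$.
\end{definition}

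If $f$ maps trees to forests, we write $f[C]=\bigcup_{u\in C}f(u)$ and $(f'\circ f)(u)=f'[f(u)]$. The \emph{identity} is the map $u\mapsto\{u\}$.

\begin{definition}[Operations]
The empty map is the only operation of level $n+1$, and we count it as a deletion. An \emph{operation of level $j\le n$} is a map $f$ specified by a finite set $S_t$ of operations of level $j+1$ for each $t\in X_j$, such that
\[
f(V,C)=\{(V,g[C])\mid g\in S_t\}\qquad\text{whenever $(V,C)$ has type $t$.}
\]
It is a \emph{deletion} if each $S_t$ is empty or consists of one deletion.
\end{definition}

By downward induction on the level, the set of types of the members of $f(u)$ is $f(\hat u)$. By the same induction, the operations include the identity and are closed under composition.

The first lemma recovers an operation from its action on forests. It is the only place where we need infinitely many atoms.

\begin{lemma}\label{tags}
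Let $D\subseteq X_j$, let $f$ be an operation of level $j$, and let $S$ be a finite set of such operations. Suppose that for every forest $C$ with $\hat C=D$ some $g\in S$ has $g[C]=f[C]$. Then some $g\in S$ agrees with $f$ on all trees whose type is in $D$.
\end{lemma}

\begin{proof}
Otherwise choose for each $g\in S$ a tree $u_g$ with type in $D$ such that $g(u_g)\ne f(u_g)$. Choose distinct atoms $h_g\notin Q$ that occur in none of these trees, and add $h_g$ to the root of $u_g$. Let $C$ consist of $D$ and the tagged trees, so that $\hat C=D$. The members of $g[C]$ with $h_g$ at the root are the members of $g(u_g)$ with that tag added, and the same holds for $f$. Hence $g[C]\neq f[C]$ for every $g\in S$, a contradiction.
\end{proof}

The next lemma says that an operation which can be undone does nothing.

\begin{lemma}\label{rigid}
Let $Y$ be the set of trees of level $j$ whose root satisfies a given propositional formula over $Q$. If a composite of operations is the identity on $Y$, then every factor is the identity on $Y$.
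\end{lemma}

\begin{proof}
We first prove the following by downward induction on the level, for operations $f,f'$ and types $t,t'$.
\begin{quote}
$(*)$ Suppose that $f'[f(u)]=\{u\}$ for all $u$ of type $t$, that $t'\in f(t)$, and that $f'(t')\ne\emptyset$. Then $\|t'\|\ge\|t\|$. If equality holds, then for every $u$ of type $t$, every member of $f(u)$ of type $t'$ equals $u$.
\end{quote}
At level $n$ this is immediate. Otherwise let $t=(V,D)$. Let $g$ be any member of $S_t$ with $t'=(V,g[D])$, and let $g'$ be one of the operations that $f'$ specifies for $t'$. Then $g'[g[C]]=C$ whenever $\hat C=D$. By Lemma~\ref{tags}, $g'\circ g$ is the identity on trees with type in $D$.

For each $s\in D$ choose $s'\in g(s)$ with $g'(s')=\{s\}$. The types $s'$ are distinct, and $\|s'\|\ge\|s\|$ by the induction hypothesis. Therefore $\|t'\|\ge\|t\|$. If equality holds, then $g[D]=\{s'\mid s\in D\}$ and $\|s'\|=\|s\|$ for all $s\in D$. It follows that $g(s)=\{s'\}$, because $s_1'\in g(s)$ implies $s_1\in g'[g(s)]=\{s\}$. The induction hypothesis now gives $g(z)=\{z\}$ for every $z$ with type in $D$. This proves $(*)$.

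Now let $f'\circ f$ be the identity on $Y$. For each type $t\in Y$ choose $t'\in f(t)$ with $f'(t')=\{t\}$. Operations preserve root valuations, so $t\mapsto t'$ is an injection of the finite set $Y\cap X_j$ into itself, and hence a permutation. As above, this gives $f(t)=\{t'\}$. It also gives $\sum\|t'\|=\sum\|t\|$, so equality holds in $(*)$ for every $t$. Thus $f$ is the identity on $Y$, and then so is $f'$. Induction on the number of factors completes the proof.
\end{proof}

\begin{lemma}\label{deletion}
A deletion $f$ with $f[X_j]=X_j$ is the identity.
\end{lemma}

\begin{proof}
By downward induction, if a deletion sends a type $t$ to $\{t'\}$ then $\|t'\|\le\|t\|$, with equality only if it is the identity on trees of type $t$. As $f$ has at most one value on each type and $f[X_j]=X_j$, it permutes $X_j$. Summing over $X_j$ shows that equality holds for every $t$.
\end{proof}

\section{Equivalence}\label{equiv}

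\subsection{\K{} and \KFF{}}

We treat the two settings together. We first show that action formulae act on trees by operations. Let $c_j=a$ for even $j$ and $c_j=b$ for odd $j$.

\begin{definition}[Layered models]
A \emph{layered model} is a finite model of the setting, with finitely many atoms true at each state, whose states have levels in $\{0,\dots,n\}$ subject to the following conditions.
\begin{itemize}
\item The atom $r$ holds exactly at odd levels.
\item The $c_j$-successors of a state of level $j$ have level $j+1$.
\item In \KFF{} a state of level $j\ge1$ may have $c_{j-1}$-successors of level $j$. There are no other edges.
\end{itemize}
The \emph{tree} of a state of level $j$ consists of its true atoms and the set of trees of its $c_j$-successors.
\end{definition}

Every tree is the tree of a state of a layered model: take its nodes as states, and in \KFF{} make the children of each node of level $j$ into a $c_j$-cluster. Executing an action model of the setting preserves layered models, with $(w,s)$ inheriting the level of $w$.

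Over the atoms $Q$, a state of level $0$ is determined up to bisimilarity by its type. If $w$ has level $j-1$ and tree $(V,C)$, then a state $v\in wR_{c_{j-1}}$ is similarly determined by its own type together with $\hat C$. Indeed, relating the states for which these data agree gives a bisimulation over $Q$, since in \KFF{} we have $vR_{c_{j-1}}=wR_{c_{j-1}}$.

A \emph{stage} is an occurrence, outside tests, of a subformula $L_B(\beta,\beta')$. The \emph{depth} of a stage is $1$ plus the number of stages that properly contain it. The next lemma assigns an operation $\delta^D$ to each stage $\delta$ and each set $D$ of types of a given level. Given these operations, a \emph{chain from $D_0$} is a possibly empty composite
\[
\varepsilon_p^{D_{p-1}}\circ\dots\circ\varepsilon_1^{D_0},\qquad\text{where the $\varepsilon_i$ are stages and } D_i=\varepsilon_i^{D_{i-1}}[D_{i-1}].
\]
At level $n+1$ every chain is the empty map.

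\begin{lemma}\label{semantic}
Let $\alpha$ be an action formula over $Q$. For each stage $\delta=L_B(\beta,\beta')$ of $\alpha$, each $1\le j\le n$ and each $D\subseteq X_j$, there is an operation $\delta^D$ of level $j$ such that the following hold.
\begin{enumerate}
\item If a state $w$ of level $j-1$ in a layered model has tree $(V,C)$ with $\hat C=D$, then its outcome under $\delta$ has tree $(V,\delta^D[C])$.
\item Either $\delta^D$ is a deletion, or for each $t=(V,D')\in D$ its set $S_t$ consists of chains from $D'$ made of outermost stages of $\beta\sqcup\beta'$.
\item For each type $t=(V,D')$ of level $0$ there is a finite set $S$ of chains from $D'$, made of outermost stages of $\alpha$, with this property. At any state of level $0$ whose tree $(V',C)$ has type $t$, the outcomes of $\alpha$ have the trees $(V',g[C])$ for $g\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (1) and (2) by downward induction on $j$. Let $\gamma=\beta\sqcup\beta'$.

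Suppose that $c_{j-1}\notin B$. The $c_{j-1}$-successors of the outcome are the states $(v,\mathsf{skip})$ for $v\in wR_{c_{j-1}}$. So we let $\delta^D$ be the identity, which is a deletion.

Suppose that the setting is \KFF{} and $a,b\in B$. The $c_{j-1}$-successors of the outcome are the states $(v,\bar e)$, where $v\in wR_{c_{j-1}}$ and $e$ is a designated point of $\tau(\gamma)$ executable at $v$. Each has the same $c_j$-successors as $(v,\mathsf{test})$. Whether $\gamma$ is executable at $v$ depends only on $D$ and the type $t=(V,D')$ of $v$. We put $S_t=\{\delta^{D'}\}$ if it is, and $S_t=\emptyset$ if it is not or if $t\notin D$. This defines a deletion.

In the remaining cases the $c_{j-1}$-successors of the outcome have the same trees as the outcomes of $\gamma$ at the states $v\in wR_{c_{j-1}}$. In \K{} this is immediate. In \KFF{} it holds because $c_j\notin B$, so that $\bar eR_{c_j}=eR_{c_j}$. Resolving the choices of $\gamma$ that lie outside its stages and tests gives finitely many \emph{runs}, each a sequence of tests and outermost stages. Up to bisimilarity, the outcomes of $\gamma$ are the outcomes of its runs. Which runs are executable at $v$ depends only on $D$ and the type $t=(V,D')$ of $v$. Tests do not change trees, so by the induction hypothesis each executable run changes the forest of $v$ by a chain from $D'$. We let $S_t$ be the set of these chains, and $S_t=\emptyset$ for $t\notin D$.

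The same argument applied to the runs of $\alpha$ at level $0$ gives (3).
\end{proof}

We now construct the action model. It simulates a tree automaton in which each node tells the action which of its children to work on.

\begin{definition}[The action model $\E^k_s$]
Let $k\ge2$. Choose propositional formulae $\lambda_1,\dots,\lambda_k$ and $\mu_1,\dots,\mu_k$, not containing $r$, such that the $\lambda_y$ are pairwise inconsistent, the $\mu_x$ are pairwise inconsistent, and each $\lambda_y\land\mu_x$ is consistent. The \emph{modes} are $1,\dots,k$, $\mathsf{id}$ and $\mathsf{stop}$. The \emph{rules} are
\[
(y,\lambda_y\land\mu_x,x),\qquad(y,\lambda_y,\mathsf{stop}),\qquad(y,\top,\mathsf{id}),\qquad(\mathsf{id},\top,\mathsf{id}),
\]
for $1\le x,y\le k$. Each rule $(y,\phi,x)$ gives two points of $\E^k$. The first has precondition $\phi\land r$, $a$-view $y$ and $b$-view $x$. The second has precondition $\phi\land\neg r$, $b$-view $y$ and $a$-view $x$. For $c\in\{a,b\}$, two points are $c$-related when they have the same $c$-view. Any other agents have the identity relation. The designated point $s$ is the second point of the rule $(1,\lambda_1\land\mu_1,1)$.
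\end{definition}

This is an \SF{} action model with $2(k+1)^2$ points. For $k=2$ it has 18 points and needs three atoms. Assume that $Q$ contains its atoms. For each mode $y$ define an operation at each level by
\[
F_y(V,C)=\{(V,F_x[C])\mid(y,\phi,x)\text{ is a rule and }V\models\phi\}.
\]
Suppose that $w$ has level $j$ and tree $(V,C)$, and that $e$ is executable at $w$ and has $c_j$-view $y$. Then $(w,e)$ has tree $(V,F_y[C])$. This follows by downward induction, because the value of $r$ at level $j+1$ admits only those $c_j$-successors of $e$ that come from rules beginning with $y$ and whose $c_{j+1}$-view is the last entry of the rule.

The operation $F_{\mathsf{id}}$ is the identity, and $F_{\mathsf{stop}}$ has only empty values. For $1\le y\le k$, the operation $F_y$ is the identity on trees whose root falsifies $\lambda_y$. If $V\models\lambda_y$, then $F_y(V,C)$ consists of $(V,C)$, $(V,\emptyset)$ and, when $V\models\mu_x$, also $(V,F_x[C])$. The next lemma shows that no way of computing $F_y$ can leave a visible mark on a forest containing all types.

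\begin{lemma}\label{full}
Let $1\le y\le k$, and let $f,f'$ be operations of level $j$ with $f'\circ f=F_y$. Then $f[X_j]=X_j$.
\end{lemma}

\begin{proof}
We always have $t\in F_y(t)$. Moreover, $t_1\in F_y(t_2)$ and $t_2\in F_y(t_1)$ together imply $t_1=t_2$. Indeed, a tree with an empty forest is its own only image. If neither forest is empty then each contains the other, since $F_x[C]\supseteq C$ for $1\le x\le k$.

For each $t\in X_j$ choose $t'\in f(t)$ with $t\in f'(t')$. If $t_1'=t_2'$ then each of $t_1,t_2$ is an image of the other under $F_y$, so $t_1=t_2$. Hence $t\mapsto t'$ permutes the finite set $X_j$.
\end{proof}

\begin{proposition}\label{lower}
Let $k,n\ge2$. In \K{} and in \KFF{}, every action formula $\alpha$ that is $n$-equivalent to $\E^k_s$ has $\ell(\alpha)\ge k^{n-2}$.
\end{proposition}

\begin{proof}
Let $Q$ contain the atoms of $\alpha$ and $\E^k$. For a stage $\delta$ of $\alpha$ of depth $j\le n$ write $\delta^*$ for $\delta^{X_j}$, and call $\delta$ \emph{essential} if $\delta^*$ is not the identity. A \emph{$j$-factorisation} of $F_y$ is a sequence $\delta_1,\dots,\delta_m$ of stages of depth $j$ with $\delta_m^*\circ\dots\circ\delta_1^*=F_y$ at level $j$.

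We obtain factorisations from the following observation, where $1\le y\le k$.
\begin{quote}
$(\dagger)$ Let $S$ be a finite set of chains from $X_j$, made of stages of depth $j$. Suppose that for every $C$ with $\hat C=X_j$ some $g\in S$ has $g[C]=F_y[C]$. Then the stages of some chain in $S$ form a $j$-factorisation of $F_y$.
\end{quote}
Indeed, some chain equals $F_y$ by Lemma~\ref{tags}, and all of its sets $D_i$ equal $X_j$ by Lemma~\ref{full}.

Choose $V\subseteq Q$ satisfying $\pre(s)$. For any $C$ with $\hat C=X_1$, consider a state of a layered model with tree $(V,C)$. Its outcome under $\E^k_s$ has tree $(V,F_1[C])$. Only finitely many atoms are true anywhere in the model, so among its outcomes, having this tree is expressed by a modal formula of depth at most $n$. Hence $\alpha$ has an outcome with the same tree. By Lemma~\ref{semantic}(3) and $(\dagger)$, there is a $1$-factorisation of $F_1$.

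It therefore suffices to prove the following claim. \emph{For $1\le j\le n-1$ and $1\le y\le k$, the distinct essential stages of any $j$-factorisation of $F_y$ together contain at least $k^{n-1-j}$ learning operators outside tests.} We use downward induction on $j$.

Suppose that $j=n-1$. The rule for $\mathsf{stop}$ shows that $F_y$ is not the identity at this level, so some stage is essential.

Suppose that $j<n-1$. Discard the inessential stages, and let $\delta_1,\dots,\delta_m$ be the remaining factorisation. By Lemma~\ref{full} we have $\delta_i^*[X_j]=X_j$ for every $i$. By Lemma~\ref{deletion} no $\delta_i^*$ is a deletion, so each is specified by chains as in Lemma~\ref{semantic}(2).

Fix $1\le x\le k$, and choose a type $(V,X_{j+1})$ of level $j$ with $V\models\lambda_y\land\mu_x$. Concatenating the chains of $\delta_1^*,\dots,\delta_m^*$ gives a finite set $S$ of chains from $X_{j+1}$ such that
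\[
F_y(V,C)=\{(V,g[C])\mid g\in S\}\qquad\text{whenever }\hat C=X_{j+1}.
\]
The left side contains $(V,F_x[C])$. By $(\dagger)$ there is a $(j+1)$-factorisation $\Phi_x$ of $F_x$ whose stages all lie inside $\delta_1,\dots,\delta_m$.

Now $F_x$ is the identity on trees whose root falsifies $\lambda_x$. By Lemma~\ref{rigid}, so is $\varepsilon^*$ for every stage $\varepsilon$ of $\Phi_x$. If $x\ne x'$ then every root falsifies $\lambda_x$ or $\lambda_{x'}$, so a stage common to $\Phi_x$ and $\Phi_{x'}$ is inessential. Thus $\Phi_1,\dots,\Phi_k$ have pairwise disjoint sets of essential stages. Distinct stages of equal depth do not overlap. By the induction hypothesis, $\delta_1,\dots,\delta_m$ together contain at least $k\cdot k^{n-2-j}$ learning operators outside tests.
\end{proof}

\subsection{\SF{}}

In \SF{} we let each agent toss some private coins, and then announce publicly that the coins encode an executable action point. An action cannot record a toss in an atom. We record it instead in the distance to a remote region where some atom $p$ is constantly true.

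The \emph{distance} between two states is the least number of steps between them, using any agents. We write $!\phi$ for $L_A?\phi$. Its effect is to restrict the model to the states satisfying $\phi$. Let $\theta_p=p\land\bigvee_{c\in A}\Diamond_c\neg p$. The following lemma implements one coin, owned by an agent $o$.

\begin{lemma}\label{coin}
Let $o\in A$, let $p$ be an atom and let $h\ge1$. There are an action formula $\kappa$ and a modal formula $\sigma$, both of size $O(h)$, with the following property. Let $M_w$ be an \SF{} model with a $\theta_p$-state within distance $h$ of $w$. Then every state $v$ within distance $h$ of $w$ has two copies $v^0,v^1$ in $M\otimes\tau(\kappa)$, the only outcome of $\kappa$ is $w^0$, and:
\begin{enumerate}
\item $v^0$ and $v^1$ are $h$-bisimilar to $v$.
\item $\sigma$ is false at $v^0$ and $v^1$, and $\Diamond_o\sigma$ is true at $v^i$ if and only if $i=1$.
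\item If $v$ is at distance less than $h$ from $w$, then the $c$-successors of $v^i$ that falsify $\sigma$ are exactly the $u^{i'}$ such that $u\in vR_c$ and either $c\ne o$ or $i'=i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=A\setminus\{o\}$, let $\Diamond_B$ be a string listing each $\Diamond_c$ with $c\in B$ once, and let $\rd=\Diamond_o\Diamond_B$. A path labelled by $\rd$ is a \emph{round}. By reflexivity a path may wait at any step. Put $D=3h$, $J=2D+4$ and $N=4D+5$. Define $\pi_N={!\theta_p}$ and, for $0\le j<N$,
\[
\pi_j=\begin{cases}
L_B\pi_{j+1}&\text{if $j$ is odd,}\\
L_o\pi_{j+1}&\text{if $j$ is even and }j\ne J,\\
L_o(!\top,\pi_{j+1})&\text{if }j=J.
\end{cases}
\]
Let
\[
\kappa={!(\rd^D\theta_p)}\otimes\pi_0,\qquad \chi=\neg\rd^{D+1}\neg p,\qquad\sigma=\Diamond_B\rd^{2D+1}\chi .
\]

Let $M'$ be the restriction of $M$ to $\rd^D\theta_p$. It contains all states within distance $2h$ of $w$. Every state of $M'$ still satisfies $\rd^D\theta_p$ in $M'$, because the states on a witnessing path survive, as do the neighbours of its last state.

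In $\tau(\pi_0)$ discard the points with precondition $\bot$, and then the points unreachable from the designated point. What remains is a path $0,1,\dots,N$ with designated point $0$, and two extra points. The points $2i-1$ and $2i$ are $o$-related, and the points $2i$ and $2i+1$ are related for every agent in $B$. Point $j$ has precondition $\theta_p$ if $j\ge J$, and $\top$ otherwise. The extra points are the designated point $e$ of $!\top$ and its proxy $\bar e$, both with precondition $\top$. They are related for the agents in $B$, and $\bar e$ lies in the $o$-class of $J-1$ and $J$.

Give point $j$ position $j$, give $\bar e$ position $J-1$, and give $e$ position $J-2$. Then an $o$-step stays within a pair of positions $\{2i-1,2i\}$, and any other step stays within a pair $\{2i,2i+1\}$. We make four observations about $M'\otimes\tau(\pi_0)$.

\emph{The formula $\chi$ holds at position $N$.} From there, $D+1$ rounds cannot go below position $N-1-2D=J$, so they reach only $p$-states.

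\emph{The formula $\chi$ fails at every lower position.} At a point with precondition $\top$, keep the point fixed and follow a path witnessing $\rd^D\theta_p$. One more round reaches a $\neg p$-state. At a state $(v,j)$ with $J\le j<N$, keep $v$ fixed and reach $(v,J)$ in $D$ rounds. In one more round, move to point $J-1$ and to a $\neg p$-neighbour of $v$.

\emph{The formula $\sigma$ fails at positions $0$ and $1$.} Its outer diamonds reach at most position $1+2(2D+1)<N$.

\emph{The formula $\sigma$ holds at every state $(v,2)$.} Move to point $3$ using $\Diamond_B$, and then advance two points per round. During the first $D$ rounds also follow a path in $M'$ from $v$ to a $\theta_p$-state, and stay at that state afterwards. This is possible because $3+2D<J$. After $2D+1$ rounds we are at point $N$.

Put $v^i=(v,i)$. The points within $h$ steps of $0$ or $1$ have precondition $\top$, and $M'$ contains all states within distance $h$ of $v$. This gives (1). The $o$-classes of the points $0$ and $1$ are $\{0\}$ and $\{1,2\}$, and their other classes are $\{0,1\}$. So the last two observations give (2) and (3).
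\end{proof}

Let $|\E|$ be the number of points of $\E$ plus the total size of its preconditions.

\begin{proposition}\label{upper}
In \SF{}, for every \SF{} action model $\E_s$ and every $n\ge1$, there is an $n$-equivalent action formula of size at most $n\cdot|\E|^{O(1)}$.
\end{proposition}

\begin{proof}
Let $\E$ have $m$ points, and let its preconditions have depth at most $d$ and use the set of atoms $P_0$. Number the classes of each agent in binary, giving the class of $s$ the number $0$. This assigns to each point $t$ a code $\epsilon(t)\in\{0,1\}^z$, where $z\le|A|\lceil\log_2m\rceil$. Each coordinate $i$ has an owner $o_i\in A$, and two points are $c$-related exactly when their codes agree on the coordinates owned by $c$.

Let $\rd$ list the diamond of each agent once, and let $\eta_p=\rd^{n+d}\theta_p$ for $p\in P_0$. Consider an \SF{} model $M_w\models\pre(s)$.

Suppose that no $\eta_p$ holds at $w$. Then the atoms in $P_0$ are constant within distance $n+d$ of $w$. So every precondition is constant within distance $n$, and linking $(v,t)$ with $v$ shows that $(w,s)$ is $n$-bisimilar to $w$. In this case no action is needed.

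Suppose that $\eta_p$ holds at $w$. Put $h_1=|A|(n+d)+3$. For $1\le i\le z$ take $\kappa_i$ and $\sigma_i$ from Lemma~\ref{coin} for $o_i$, $p$ and $h_i$. Put $\rho_i=\Diamond_{o_i}\sigma_i$ and $h_{i+1}=\max(h_i,d(\rho_i))$. We claim that after $\kappa_1,\dots,\kappa_i$, each $v$ within distance $n$ of $w$ has copies $v^\epsilon$ for $\epsilon\in\{0,1\}^i$, the only outcome is $w^{0\cdots0}$, and:
\begin{enumerate}
\item[(a)] $v^\epsilon$ is $h_1$-bisimilar to $v$. For $l\le i$ it falsifies $\sigma_l$, and it satisfies $\rho_l$ if and only if $\epsilon_l=1$.
\item[(b)] If $v$ is at distance less than $n$ from $w$, then the $c$-successors of $v^\epsilon$ that falsify all of $\sigma_1,\dots,\sigma_i$ are exactly the $u^{\epsilon'}$ where $u\in vR_c$ and $\epsilon'$ agrees with $\epsilon$ on the coordinates owned by $c$.
\end{enumerate}
This is trivial for $i=0$. Assume it for some $i<z$. By (a) the outcome satisfies $\eta_p$, so Lemma~\ref{coin} applies to $\kappa_{i+1}$. By (b) every $v^\epsilon$ is within distance $n+2<h_{i+1}$ of the outcome: an $a$-step and a $b$-step lead to $w^\epsilon$, and at most $n$ further steps lead to $v^\epsilon$. So the lemma provides copies of $v^\epsilon$ and of all its successors. By part (1) of the lemma, these copies keep the truth values of $\sigma_l$ and $\rho_l$ for $l\le i$. Parts (1)--(3) then give the claim for $i+1$.

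Let $\alpha_p=\kappa_1\otimes\dots\otimes\kappa_z\otimes{!\psi}$, where
\[
\psi=\bigwedge_{i\le z}\neg\sigma_i\land\bigvee_{t\in\E}\Big(\pre(t)\land\bigwedge_{\epsilon(t)_i=1}\rho_i\land\bigwedge_{\epsilon(t)_i=0}\neg\rho_i\Big).
\]
For $v$ within distance $n$ of $w$, link each state $(v,t)$ of $M\otimes\E$ with $v^{\epsilon(t)}$, which satisfies $\psi$ by (a). Linked states satisfy \textbf{atoms}. Let $v$ be at distance less than $n$.

\paragraph{forth-$c$} If $(u,t')$ is a $c$-successor of $(v,t)$, then by (b) its partner $u^{\epsilon(t')}$ is a $c$-successor of $v^{\epsilon(t)}$.

\paragraph{back-$c$} By (a) and (b), a $c$-successor of $v^{\epsilon(t)}$ that satisfies $\psi$ is $u^{\epsilon(t')}$ for some $u\in vR_c$ and some $t'$ executable at $u$. The codes agree on the coordinates owned by $c$, so $(u,t')$ is a $c$-successor of $(v,t)$.

\medskip
Therefore the outcome of $\alpha_p$ is $n$-bisimilar to $(w,s)$. Combining the cases,
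\[
{?\pre(s)}\otimes\Big({?\bigwedge_{p\in P_0}\neg\eta_p}\ \sqcup\bigsqcup_{p\in P_0}(?\eta_p\otimes\alpha_p)\Big)
\]
is $n$-equivalent to $\E_s$. Finally $h_{i+1}=O(h_i)$ and $z=O(\log m)$, so every $\kappa_i$ and $\sigma_i$ has size at most $n\cdot|\E|^{O(1)}$. The formula contains $|\E|^{O(1)}$ copies of them, which gives the stated size.
\end{proof}

\begin{corollary}
The \SF{} action model $\E^2_s$ has $n$-equivalent action formulae of size $O(n)$ in \SF{}, but for $n\ge2$ it has none of size less than $2^{n-2}$ in \K{} or \KFF{}.
\end{corollary}

We next show that linear size can be necessary. Call a point \emph{live} if its precondition holds in the one-state \SF{} model with no true atoms. Form a bipartite graph whose vertices are the $a$-classes and $b$-classes of $\tau(\alpha)$, in which each live point is an edge joining its two classes. Let $\Gamma(\alpha)$ be the union of the components that contain a live designated point. Let $\Delta(\alpha)$ be the set of ends of the live designated points.

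\begin{lemma}\label{fold}
In each component of $\Gamma(\alpha)$, the vertices in $\Delta(\alpha)$ span a complete bipartite graph. Moreover, for some $T\le2\ell(\alpha)$ there are side-preserving maps $f_0,\dots,f_T$ of the vertices of $\Gamma(\alpha)$ such that:
\begin{enumerate}
\item $f_0$ is the identity, $f_T$ maps into $\Delta(\alpha)$, and every $f_i$ fixes $\Delta(\alpha)$ pointwise;
\item if $x$ and $y$ are adjacent and $i<T$, then $f_i(x)$ and $f_{i+1}(y)$ are adjacent.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $\alpha$. Such maps keep each vertex in its component, and a sequence can be lengthened by repeating $f_0$. For a test the graph is empty or has just two adjacent vertices. For a choice take the disjoint union. Any outcome at a one-state \SF{} model is bisimilar to that model, so a point of a product is live exactly when both coordinates are. For a composition we can therefore apply the maps coordinatewise.

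Consider $L_B(\alpha,\beta)$. We may assume that it has a live designated point. If $a,b\in B$ then the graph has just two vertices. If $a,b\notin B$ then the proxies are parallel to their originals, and we use the maps for $\alpha$. Otherwise, say $a\in B$ and $b\notin B$. The graph is $\Gamma(\alpha\sqcup\beta)$ with a new $a$-vertex $z$, adjacent to the $b$-vertices of $\Delta(\alpha\sqcup\beta)$. The new set $\Delta$ is a star with centre $z$. Extend the maps for $\alpha\sqcup\beta$ by $f_i(z)=z$. Let $f_{T+1}$ send every $a$-vertex to $z$ and agree with $f_T$ on $b$-vertices. This satisfies (2) because the old set $\Delta$ is complete bipartite in each old component. Let $f_{T+2}$ be any side-preserving map into the new set $\Delta$ that fixes it.
\end{proof}

Let $\mathsf H$ have the six points $(i,i')$ with $i\ne i'$ in $\{1,2,3\}$, and let $\pre(i,i')=\neg p_i$. Agent $a$ relates points with the same first coordinate, agent $b$ relates points with the same second coordinate, and any other agents have the identity relation. Let $s$ be any point.

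\begin{proposition}\label{linear}
In \SF{}, every action formula $\alpha$ that is $n$-equivalent to $\mathsf H_s$ has $|\alpha|\ge(n-2)/3$.
\end{proposition}

\begin{proof}
Let $q=|\alpha|$, and suppose that $n\ge3q+3$. Let $M$ have states $v_0,v_1,\dots$ with no true atoms, and states $z_1,z_2,z_3$, where only $p_i$ holds at $z_i$. Its non-singleton classes are the $a$-class $C_0=\{z_1,z_2,z_3,v_0\}$ and the $c_j$-classes $C_j=\{v_{j-1},v_j\}$ for $j\ge1$. Define formulae $\phi^j_i$ of depth $j+1$ by
\[
\phi_i^0=\Box_a\neg p_i\land\Diamond_a(p_1\lor p_2\lor p_3),\qquad\phi_i^j=\bigwedge_{i'\ne i}\Diamond_{c_j}\phi_{i'}^{j-1}.
\]
In an update of $M$, write $(j,x)$ for the $c_j$-class lying over $C_j$ and over the $c_j$-class $x$ of the action model. The formula $\phi_i^j$ is constant on $c_j$-classes, and is false on those lying over $C_{j'}$ with $j'>j$. So the witnesses for $\phi_i^j$ at $(j,x)$ must lie over $v_{j-1}$. By induction, in $M\otimes\mathsf H$ the formula $\phi_i^j$ holds at $(j,x)$ exactly when $x$ is the class with coordinate $i$.

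The preconditions of $\tau(\alpha)$ are equivalent to modal formulae of depth at most $q$. So for $j\ge q$, the points executable at $v_j$ are exactly the live ones. Let $N=3q+1$, and let $(v_N,t)$ be an outcome of $\alpha$. It exists and agrees with $(v_N,s)$ up to depth $N+2\le n$. Take the maps of Lemma~\ref{fold} on the component of $t$. Add a map $f_{T+1}$ sending each vertex to the end of $t$ on the same side. Condition (2) still holds.

For $l\le T+1$ and $j\ge q+l$, if $\phi_i^j$ holds at $(j,x)$ then it holds at $(j,f_l(x))$. This follows by induction on $l$. Each witness $(j-1,y)$ can be replaced by $(j-1,f_{l-1}(y))$, and $f_{l-1}(y)$ is adjacent to $f_l(x)$.

Now $(v_N,t)$ satisfies some $\phi_i^{N+1}$. So for both $i'\ne i$, the formula $\phi^N_{i'}$ holds at some $(N,y)$ with $y$ in the component of $t$. As $N\ge q+T+1$, both of these formulae hold at $(v_N,t)$. But $(v_N,s)$ satisfies only one of $\phi_1^N,\phi_2^N,\phi_3^N$, a contradiction.
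\end{proof}

\section{Bisimilarity}\label{bisim}

\subsection{\K{} and \KFF{}}

Let $\E_s$ be an action model of the setting with $m$ points and serial relations. The correspondence propositions of~\cite{fht} show that $\alpha^n_s$ is $n$-bisimilar to $\E_s$, where $\alpha_s^0={?\pre(s)}$ and
\[
\alpha_s^n={?\pre(s)}\otimes\bigotimes_{c\in A}L_c(\beta_c,\beta_c),\qquad\beta_c=\bigsqcup_{t\in sR_c}\alpha_t^{n-1}.
\]
This formula has at most $(2|A|m)^n$ learning operators, and has size $2^{O(n)}$ for fixed $\E$. Proposition~\ref{lower} gives a lower bound of the same form.

\begin{corollary}\label{base}
Let $k,n\ge2$ and $m=2(k+1)^2$. In \K{} and \KFF{}, the least value of $\ell(\alpha)$ among the formulae $n$-bisimilar to the $m$-point action model $\E^k_s$ lies between $(\sqrt{m/2}-1)^{n-2}$ and $(2|A|m)^n$. The same holds for $n$-equivalence.
\end{corollary}

\subsection{\SF{}}

The existence of $n$-bisimilar formulae in \SF{} is stated in~\cite{fht}. The formula displayed there needs a repair. Its initial test gives the designated point a successor with precondition $\top$, so it fails for the public announcement of $p$. Nesting the learning operators avoids this.

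\begin{proposition}
In \SF{}, every \SF{} action model $\E_s$ has an $n$-bisimilar action formula of size $2^{O(n)}$, where the constant depends on $\E$.
\end{proposition}

\begin{proof}
List the agents as $a_1,\dots,a_q$. Put $\alpha_s^0={?\pre(s)}$. For $n>0$ put $\alpha_s^n=\beta_q$, where
\[
\beta_0=\alpha_s^{n-1},\qquad\beta_i=L_{a_i}\Big(\beta_{i-1},\bigsqcup_{t\in sR_{a_i}}\alpha_t^{n-1}\Big).
\]
The size bound is immediate. Assume that each $\alpha_t^{n-1}$ is $(n-1)$-bisimilar to $\E_t$. We show by induction on $i$ that the designated point of $\tau(\beta_i)$ is $(n-1)$-bisimilar to $s$, and that for $l\le i$ its $a_l$-class matches $sR_{a_l}$ up to $(n-1)$-bisimilarity.

Let $\X$ be the union of the translations of the two arguments of $\beta_i$. For a point $y$ of $\tau(\beta_i)$, let $y^\circ\in\X$ be its original if $y$ is a proxy, and $y$ itself otherwise. Then $y$ is $j$-bisimilar to $y^\circ$ for all $j\le n-1$, by induction on $j$. Indeed, the map preserves preconditions, and it sends the $c$-class of $y$ onto that of $y^\circ$ unless $y$ is a proxy and $c=a_i$. In that case both classes match $sR_{a_i}$ up to $(j-1)$-bisimilarity. The first does so by the induction hypothesis on $j$, and the second because $y^\circ$ is $(n-1)$-bisimilar to a member of $sR_{a_i}$. Taking $j=n-1$ gives the claim for $i$, and the case $i=q$ gives $n$-bisimilarity.
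\end{proof}

For the lower bound, let $\mathsf G$ be the $3\times3$ grid. Its rows are the $a$-classes, its columns are the $b$-classes, and any other agents have the identity relation. Each point $g$ has precondition $\neg p_g$, for nine distinct atoms $p_g$. For $c\in\{a,b\}$ we call the $c$-classes of $\mathsf G$ the \emph{$c$-lines}, and write $\bar c$ for the other of the two agents.

Let $O_g$ be the one-state \SF{} model in which only $p_g$ is true. The \emph{colour} of an action point $x$ is $\col(x)=\{g\mid O_g\not\models\pre(x)\}$. In $\mathsf G$ we have $\col(g)=\{g\}$. In a product we have $\col(x,y)=\col(x)\cup\col(y)$, since every outcome at $O_g$ is bisimilar to $O_g$.

\begin{definition}[Good points]
A point $x$ is \emph{$(0,c)$-good} if its colour is a singleton. It is \emph{$(j+1,c)$-good} if the following hold.
\begin{enumerate}
\item The colours in $xR_c$ are exactly the singletons $\{g\}$ for $g$ in some $c$-line, called the \emph{line} of $x$.
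\item Every $x'\in xR_c$ with $\col(x')\ne\col(x)$ is $(j,\bar c)$-good.
\end{enumerate}
\end{definition}

\begin{lemma}\label{product}
Let $j\ge1$. If a point $(x,y)$ of a product is $(j,c)$-good, then $x$ or $y$ is $(j,c)$-good with the same line.
\end{lemma}

\begin{proof}
By symmetry assume that $\col(x)\ne\emptyset$. Under this assumption we show by induction on $j\ge0$ that $x$ is $(j,c)$-good. The case $j=0$ is clear, so let $j>0$. All colours in $xR_c\times yR_c$ are singletons. If some point of $yR_c$ had a non-empty colour, they would all equal $\col(x)$, contrary to (1). Hence $\col(x',y')=\col(x')$ throughout the class, which gives (1) for $x$ with the same line. For (2) apply the induction hypothesis to $(x',y)$.
\end{proof}

\begin{lemma}\label{proxy}
Let $y$ be a $(j,c)$-good point of $\tau(L_B(\alpha,\beta))$. Suppose that $y$ is not a proxy or that $c\notin B$. Then $y^\circ$ is $(j,c)$-good in $\tau(\alpha\sqcup\beta)$, with the same line if $j\ge1$.
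\end{lemma}

\begin{proof}
By induction on $j$. The $c$-class of $y$ is the $c$-class of $y^\circ$ in $\tau(\alpha\sqcup\beta)$ together with proxies of some of its members. So the two classes have the same colours. Condition (2) follows by applying the induction hypothesis to the members that are not proxies.
\end{proof}

\begin{proposition}\label{grid}
In \SF{}, every action formula $\alpha$ that is $n$-bisimilar to a point of $\mathsf G$ has $\ell(\alpha)\ge2^n-1$.
\end{proposition}

\begin{proof}
A point that is $n$-bisimilar to a point of $\mathsf G$ is $(n,a)$-good. So it suffices to prove the following by induction on $\alpha$. \emph{If $x_1,\dots,x_q$ are designated points of $\tau(\alpha)$, each $x_i$ is $(j_i,c)$-good with $j_i\ge1$, and their lines are distinct, then $\ell(\alpha)\ge\sum_i(2^{j_i}-1)$.}

For a test we have $q=0$, since $\mathsf{skip}$ has the empty colour. For a choice, divide the points between the two arguments. For a composition do the same, using Lemma~\ref{product}. For $L_B(\beta,\beta')$ with $c\notin B$, use Lemma~\ref{proxy}.

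Suppose that $\alpha=L_B(\beta,\beta')$ with $c\in B$. All designated points lie in one $c$-class, so $q\le1$. Let $q=1$ and $j=j_1$. If $j=1$ we are done, so let $j\ge2$. The $c$-class of $x_1$ contains proxies $y_1,y_2$ carrying the other two colours of its line, and both are $(j-1,\bar c)$-good. Their lines are distinct, as they pass through distinct points of a $c$-line. In particular $y_1$ and $y_2$ are not $\bar c$-related, so $\bar c\notin B$. By Lemma~\ref{proxy} and the induction hypothesis, $\ell(\beta)+\ell(\beta')\ge2(2^{j-1}-1)$. Therefore $\ell(\alpha)\ge2^j-1$.
\end{proof}

\begin{corollary}\label{gap}
In \SF{} each point of $\mathsf G$ has $n$-equivalent action formulae of size $O(n)$, while its smallest $n$-bisimilar action formulae have size $2^{\Theta(n)}$.
\end{corollary}

\section{Related work}\label{related}

Action models are due to Baltag, Moss and Solecki~\cite{bms}. Action formulae, their translations and the unravelling construction are due to French, Hales and Tay~\cite{fht}, who adapted the operators from the relational actions of van Ditmarsch~\cite{vd}. We know of no earlier lower bound on the size of this correspondence as a function of $n$, and of no earlier subexponential construction in \SF{}.

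Ardeshir and Ramezanian~\cite{ar} describe all finite \KFF{} action models by learning programs with a recursion operator, and show that no fixed amount of recursion suffices. Their results concern exact descriptions up to bisimilarity, and sequential composition is not among their operators. The difficulty in Proposition~\ref{lower} lies in sequential composition, and in the fact that only the effects of the formula are prescribed. That action models can have the same effects without being bisimilar is the starting point of the work on action emulation by van Eijck, Ruan and Sadzik~\cite{ers}. Corollary~\ref{gap} shows that at bounded depth this distinction can be worth an exponential in the size of an action formula.

Lutz~\cite{lutz} and French, van der Hoek, Iliev and Kooi~\cite{fhik} prove that public announcements can make formulae exponentially shorter. Berkholz, Kuske and Schwarz~\cite{bks} exhibit a succinctness gap, caused by the choice of Boolean connectives, that is present in \K{} and absent in \SF{}. These results measure descriptions of properties rather than of updates. For updates, van Ditmarsch, van der Hoek, Kooi and Kuijer~\cite{aus} give arrow update models whose corresponding action models are exponentially larger.

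Several steps in our proofs adapt familiar ideas. Lemma~\ref{full} is a fooling set argument~\cite{kn}. The last paragraph of the proof of Lemma~\ref{rigid} includes the classical fact that invertible Boolean matrices are permutation matrices (see~\cite{luce}). Encoding the points of an \SF{} model by tuples of local states is standard for interpreted systems~\cite{fhmv}. Lemma~\ref{fold} and Proposition~\ref{linear} adapt the connection between dismantling and pursuit on graphs, due to Quilliot and to Nowakowski and Winkler~\cite{nw}.

Two questions remain open. The first is whether an exponential lower bound for $n$-equivalence holds in \K{} and \KFF{} when there are only finitely many atoms. The second is the optimal base of the exponential for action models with $m$ points, which Corollary~\ref{base} places between the orders $\sqrt m$ and $m$.

\end{document}
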